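# WHEN CAN THE TENSOR MARTINGALE DIFFERENCE DIVERGENCE TEST BE IMPROVED? MINIMAX RATES FOR ALL SHAPES AND TUCKER RANKS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lee, Zhang and Li (2025) model the regression mean of a tensor response as having low Tucker rank, but their test of mean independence does not use this structure. We determine what that omission costs. We take a response of fixed order $m\ge2$, a fixed predictor distribution and sub-Gaussian errors. Alternatives satisfy a mild moment condition and are separated from the null in tensor martingale difference divergence. We find the minimax separation rate, up to constants, for all dimensions and all ranks. When the errors have identity covariance and the dimensions diverge, we also find the limiting power of their wild bootstrap test, and a necessary and sufficient condition for it to be asymptotically minimax, constant included. For an $r\times\cdots\times r$ response of order $m\ge3$ with all ranks equal to $d$, the condition is $d/r^{(m-1)/(m+1)}\to\infty$. If this ratio tends to zero, an exhaustive search that does not know the ranks attains a faster rate. The main tool is a Bernstein-type bound for the inner product of two random Tucker tensors.

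**Key words and phrases:** Martingale difference divergence, minimax lower bound, signal detection, tensor regression, Tucker decomposition, wild bootstrap.

## 1. Introduction

Regression with a tensor response arises whenever an image, or a table of indicators, is recorded together with a few covariates. The response often has far more entries than there are subjects. It is therefore usual to assume that its mean varies in only a few directions along each mode. This assumption greatly reduces the cost of estimation. Its value for deciding whether the mean varies at all is less clear.

One line of work tests mean independence through the martingale difference divergence (MDD) of Shao and Zhang (2014). The metric has been extended to vector responses (Lee and Shao, 2018), functional data (Lee, Zhang and Shao, 2020) and conditional hypotheses (Lee and Zhang, 2026). Lee, Zhang and Li (2025) introduced a tensor version and a wild bootstrap test based on its trace. They proved the test valid for fixed dimensions, and did not consider its optimality. For the related distance covariance, Han and Shen (2021) derived the power in high dimensions and proved rate optimality against unstructured alternatives.

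A second line of work concerns the detection of low-rank signals in normal noise. Carpentier and Nickl (2015) showed that, in matrix trace regression, the detection rate in Frobenius norm does not depend on the rank. For tensors with equal dimensions, detection thresholds have been studied for rank one (Montanari, Reichman and Zeitouni, 2017; Perry, Wein and Bandeira, 2020; Azaïs, Dalmao and De Castro, 2026) and for fixed rank (Chevreuil and Loubaton, 2018). There, low rank helps a great deal. Zhang and Xia (2018) allowed general Tucker ranks, but studied estimation. To our knowledge, the detection rate for general dimensions and growing Tucker ranks has not been determined, even for a single tensor observed in normal noise.

In this article, we determine that rate and use it to decide when the test of Lee, Zhang and Li (2025) can be improved. The answer compares the number of entries $R$ with an explicit function $\Lambda$ of the dimensions and ranks. Under the conditions of Section 2.1, the smallest divergence detectable from $n$ observations is of order $\sqrt{\min(R,\Lambda)}/n$, with no logarithmic factor. If, in addition, the errors have identity covariance and all dimensions diverge, the bootstrap test has the largest possible limiting worst-case power if and only if $\Lambda/R\to\infty$. For tensors of order four or more, the rate has an intermediate phase. In that phase it is smaller than both the unstructured testing rate and the number of parameters divided by $n$.

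Section 2 gives the minimax rate, and Section 3 studies the bootstrap test. Section 4 works out three examples, and Section 5 discusses limitations. All proofs are in the Supplementary Material at the end of the article.

## 2. Minimax Separation Rate

### 2.1. Tensor response regression model

We observe $n$ independent copies $(X_i,\mathcal Y_i)$ of a predictor $X\in\mathbb R^p$ and a response $\mathcal Y\in\mathbb R^{r_1\times\cdots\times r_m}$, where $m\ge2$ is fixed. We identify tensors with vectors, and $B_1\otimes\cdots\otimes B_m$ acts as $B_k$ on mode $k$. The mode-$k$ matricization is $\mathcal Y_{(k)}$. For a random variable $W$, we write $\|W\|_\ell=(\mathbb E|W|^\ell)^{1/\ell}$.

The model of Lee, Zhang and Li (2025), with an intercept, is
$$
\mathcal Y=\mu+g(X)+\varepsilon,\qquad g(x)\in\mathcal E_1\otimes\cdots\otimes\mathcal E_m,\qquad \dim\mathcal E_k\le d_k. \tag{2.1}
$$
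Here $\mathbb Eg(X)=0$, $\mathbb E(\varepsilon\mid X)=0$ and $1\le d_k\le r_k$. The intercept, the function $g$ and the subspaces $\mathcal E_k$ are unknown. Put
$$
R=\prod_kr_k,\qquad D=\prod_kd_k,\qquad e_k=r_kd_k,
$$
and label the modes so that $e_1\ge\cdots\ge e_m$. We assume
$$
d_k^2\le D,\qquad k=1,\ldots,m, \tag{2.2}
$$
which holds for the Tucker ranks of every nonzero tensor. The first remark after Theorem 1 removes this restriction.

Let $(X',\mathcal Y')$ be an independent copy of $(X,\mathcal Y)$. The $m$ matrices that form the tensor MDD have the common trace
$$
\Delta=-\mathbb E\{\langle\mathcal Y-\mu,\mathcal Y'-\mu\rangle\|X-X'\|\},
$$
which vanishes exactly when $g(X)=0$ almost surely. Define
$$
a(x)=\mathbb E\|x-X\|,\qquad \omega=\mathbb Ea(X),\qquad K(x,x')=a(x)+a(x')-\|x-x'\|-\omega,
$$
and $\kappa^2=\mathbb EK(X,X')^2$. We use three conditions.

**(C1)** The law of $X$ is fixed and nondegenerate, and $\mathbb E\|X\|^2<\infty$.

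**(C2)** For a known constant $b\ge1$ and all $u$, $\mathbb E(e^{\langle u,\varepsilon\rangle}\mid X)\le e^{b^2\|u\|_F^2/2}$.

**(C3)** The moment $V=\mathbb E\{a(X)\|g(X)\|_F^2\}$ is finite and $V\le L_n\Delta$, for a given sequence with $L_n\to\infty$ and $L_n/n\to0$.

Condition (C2) allows heteroscedastic errors with dependent entries. Condition (C3) requires no smoothness, and it holds eventually for any fixed $g$ with $V<\infty$. It excludes means whose divergence comes from events too rare to be sampled.

Let $\mathcal F_0$ be the class of laws satisfying (2.1) and (C1)–(C3) with $g=0$. Let $\mathcal F_1(\delta)$ be the class with $\Delta\ge\delta$ instead. The subclasses $\mathcal F_0^\circ$ and $\mathcal F_1^\circ(\delta)$ further require $\operatorname{cov}(\varepsilon\mid X)=I_R$.

Lee, Zhang and Li (2025) test mean independence of a reduction $\mathcal Y\times_{(k)}\alpha_k^{\mathrm T}$. If $\alpha_k$ has $q_k$ orthonormal columns, the reduction satisfies (2.1) and (C2) with $(r_k,d_k)$ replaced by $(q_k,d_k\wedge q_k)$. We therefore take the tensor under test to be $\mathcal Y$ itself, and allow unequal dimensions.

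### 2.2. The rate

**Definition 1.** Let
$$
\Lambda_0=(e_1\vee D)(e_2\vee D),\qquad \Lambda_j=e_j\prod_{k<j}r_k\prod_{k\ge j}d_k\quad(1\le j\le m).
$$
The *search complexity* $\Lambda$ is the minimum of $\Lambda_0$ and of those $\Lambda_j$ for which $e_j\le D$.

**Theorem 1.** *Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. There are positive constants $c_*,C_*,n_0$, not depending on the dimensions or ranks, such that the following hold for $n\ge n_0$.*

(i) *Every test of level $\alpha$ on $\mathcal F_0^\circ$ has power below $1-\beta$ at some member of $\mathcal F_1^\circ(c_*\sqrt{R\wedge\Lambda}/n)$.*

(ii) *The test $\psi_n$ of Section 2.3 has level $\alpha$ on $\mathcal F_0$, and power at least $1-\beta$ throughout $\mathcal F_1(C_*\sqrt{R\wedge\Lambda}/n)$. It uses neither the ranks nor the law of $X$.*

Three remarks are in order. First, if (2.2) fails, our results hold with $\Lambda$ computed from the ranks $\min(d_k,\prod_{j\ne k}d_j)$, which satisfy (2.2). The lower bounds then concern a submodel. The upper bounds use only the Tucker ranks of individual tensors in $\mathcal E_1\otimes\cdots\otimes\mathcal E_m$, and these never exceed the reduced ranks. Second, no relation between $n$ and the dimensions is needed. Third, the same argument settles the detection problem for one noisy tensor.

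**Corollary 1.** *Suppose we observe $\theta+\varepsilon$, where $\varepsilon$ has independent standard normal entries and the Tucker ranks of $\theta$ are at most $d_1,\ldots,d_m$, which satisfy (2.2). The minimax separation in $\|\theta\|_F^2$ for testing $\theta=0$ at level $\alpha$ with power $1-\beta$ is $\sqrt{R\wedge\Lambda}$, up to factors depending only on $m,\alpha,\beta$.*

### 2.3. Subspace search test

We start from the half-space representation of Euclidean distance; see Lyons (2013). Let $\nu$ be the measure on half-spaces $H=\{x:u^{\mathrm T}x\le t\}$ under which $u$ is uniform on the sphere and $t$ has Lebesgue measure. Scale it so that
$$
\int\{1_H(x)-1_H(x')\}^2\,d\nu=2\|x-x'\|.
$$
With $p_H=\mathbb P(X\in H)$ and $\theta_H=\operatorname{cov}\{\mathcal Y,1_H(X)\}$, polarization gives
$$
K(x,x')=\int\{1_H(x)-p_H\}\{1_H(x')-p_H\}\,d\nu,\qquad \Delta=\int\|\theta_H\|_F^2\,d\nu. \tag{2.3}
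$$
Each $\theta_H$ has low Tucker rank, so we search for a subspace that captures it before integrating. This follows the familiar strategy of combining sum and scan statistics (e.g., Butucea and Ingster, 2013).

For $u\ge v$, fix a $1/(2m)$-net $\mathcal N(u,v)$, in operator norm, of the $u\times v$ matrices with orthonormal columns. By the volume bound, it can be chosen inside that set with at most $(6m)^{uv}$ elements.

**Definition 2.** A *search* is a family $\mathcal P$ of orthogonal projections of a common rank $q$, together with an integer $h$, of one of two kinds.

(a) A *mode search* is specified by a set $\mathcal S$ of modes and by ranks $d_k$, $k\in\mathcal S$. It projects onto the ranges of $U_1\otimes\cdots\otimes U_m$, where $U_k\in\mathcal N(r_k,d_k)$ for $k\in\mathcal S$ and $U_k=I$ otherwise. Here $h=\max_{k\in\mathcal S}r_kd_k$, with $h=1$ if $\mathcal S$ is empty.

(b) A *core search* is specified by a mode $j$ and by ranks satisfying (2.2). It projects onto the tensors whose mode-$j$ matricization has its rows in the range of $(\bigotimes_{k\ne j}U_k)W$, where $U_k\in\mathcal N(r_k,d_k)$ and $W\in\mathcal N(D/d_j,d_j)$. Here $q=r_jd_j$ and $h=D\vee\max_{k\ne j}r_kd_k$.

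Let $N=\lfloor n/4\rfloor$ and $s_i(H)=1_H(X_{2i})-1_H(X_{2i-1})$. Put
$$
\widehat\theta_H=\frac1{2N}\sum_{i=1}^Ns_i(H)(\mathcal Y_{2i}-\mathcal Y_{2i-1}),\qquad \widehat\omega=\frac1{2N}\sum_{i=1}^{2N}\|X_{2i}-X_{2i-1}\|.
$$
Define $\widehat\theta_H'$ like $\widehat\theta_H$, using $N<i\le2N$. For a search $\mathcal P$, let $\ell=mh\log(6m)+\log(1/\alpha)$. The test $\psi_n$ rejects if
$$
T_{\mathcal P}:=\int\max_{\Pi\in\mathcal P}|\langle\Pi\widehat\theta_H,\widehat\theta_H'\rangle|\,d\nu>\frac{15b^2\widehat\omega}{N}\big(\sqrt{q\ell}+\ell\big) \tag{2.4}
$$
for at least one search, with all choices of ranks being tried.

### 2.4. Inner product of two random Tucker tensors

The lower bounds show that nothing improves on these searches. They use the following prior. Let $U_k$ be independent and uniform among $r_k\times d_k$ matrices with orthonormal columns. Independently, let $G$ be a standard normal $d_1\times\cdots\times d_m$ tensor conditioned to lie in
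$$
\mathcal G=\big\{G:\|G\|_F\ge\sqrt D/C_0,\ \ \|G_{(k)}\|_{\rm op}\le C_0\sqrt{D/d_k}\text{ for all }k\big\},
$$
where $C_0=4(m+1)$. Put $\Theta=(U_1\otimes\cdots\otimes U_m)G/\|G\|_F$.

**Proposition 1.** *Assume (2.2), and let $\Theta'$ be an independent copy of $\Theta$. For a constant $C$ depending only on $m$,*
$$
\|\langle\Theta,\Theta'\rangle\|_\ell\le C\Big(\sqrt{\frac\ell R}+\frac\ell{\sqrt\Lambda}\Big),\qquad \ell\ge2, \tag{2.5}
$$
$$
\mathbb E\cosh(t\langle\Theta,\Theta'\rangle)\le e^{Ct^2/R}+Ct^2/\Lambda,\qquad t^2\le\Lambda/C. \tag{2.6}
$$

The first term of (2.5) is the bound for uniform unit vectors in $\mathbb R^R$. The Tucker structure enters only through the second.

## 3. Exact Optimality of the Bootstrap Test

For a symmetric array $A$ indexed by $i\ne j$, the $\mathcal U$-centered array of Székely and Rizzo (2014) is
$$
\widetilde A_{ij}=A_{ij}-\frac{\sum_{l\ne i}A_{il}+\sum_{l\ne j}A_{jl}}{n-2}+\frac{\sum_{k\ne l}A_{kl}}{(n-1)(n-2)}.
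$$
Take $A^X_{ij}=\|X_i-X_j\|$ and $A^Y_{ij}=\|\mathcal Y_i-\mathcal Y_j\|_F^2/2$. The statistic of Lee, Zhang and Li (2025) and its bootstrap version are
$$
T_n=\frac1{n-3}\sum_{i\ne j}\widetilde A^X_{ij}\widetilde A^Y_{ij},\qquad T_n^*=\frac1{n-3}\sum_{i\ne j}\eta_i\eta_j\widetilde A^X_{ij}\widetilde A^Y_{ij}.
$$
The multipliers $\eta_i$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment. The test rejects when $T_n$ exceeds the $(1-\alpha)$ quantile of the bootstrap draws. We let the number of draws tend to infinity with $n$.

From now on, the dimensions and ranks may depend on $n$. Let $\Phi$ be the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\sigma_n=\kappa\sqrt{2R}$.

**Theorem 2.** *Let $n\to\infty$ and $R\to\infty$ at any relative rate. Consider laws satisfying (C1)–(C3) and $\operatorname{cov}(\varepsilon\mid X)=I_R$, with $n\Delta/\sigma_n\to c\in[0,\infty]$. The rejection probability of the bootstrap test tends to $\Phi(c-z_\alpha)$.*

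For tests $\varphi_n$ and $0<c<\infty$, define the worst-case power
$$
\operatorname{pow}(\varphi_n,c)=\inf_{F\in\mathcal F_1^\circ(c\sigma_n/n)}\mathbb E_F\varphi_n.
$$
By Theorem 2, the bootstrap test has asymptotic level $\alpha$ uniformly on $\mathcal F_0^\circ$, and its worst-case power tends to $\Phi(c-z_\alpha)$. The next theorem says when this limit can be exceeded.

**Theorem 3.** *Suppose $n\to\infty$ and $\min_kr_k\to\infty$.*

(i) *If $\Lambda/R\to\infty$, then for every $c>0$ and all tests with $\limsup_n\sup_{F\in\mathcal F_0^\circ}\mathbb E_F\varphi_n\le\alpha$,*
$$
\limsup_n\operatorname{pow}(\varphi_n,c)\le\Phi(c-z_\alpha).
$$

(ii) *If $\Lambda/R$ is bounded, then $\operatorname{pow}(\psi_n,c)\to1$ for some finite $c$. If $\Lambda/R\to0$, this holds for every $c>0$.*

Part (ii) also applies along subsequences. Hence the bootstrap test is asymptotically minimax at every signal strength $c$ if and only if $\Lambda/R\to\infty$. The proof of part (i) uses only normal errors and $\mu=0$. It therefore applies even to tests that know the error law, the intercept, the ranks and the law of $X$.

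## 4. Examples

Statements about the bootstrap test in this section assume identity error covariance and diverging dimensions.

### 4.1. Matrix response

For $m=2$, the reduced ranks both equal $d=d_1\wedge d_2$, and $\Lambda=d^2R$. The minimax rate is $\sqrt{r_1r_2}/n$ for every rank, in line with Carpentier and Nickl (2015). The bootstrap test always attains this rate. Its power is asymptotically minimax if and only if $d\to\infty$.

### 4.2. Equal dimensions and ranks

Let $m\ge3$, $r_k=r$ and $d_k=d$. Then $\Lambda=\max(r^2d^2,\,rd^{m+1})$, which gives the following rates.

| Range of the rank | Minimax order of $n\Delta$ |
|---|---|
| $d\le r^{1/(m-1)}$ | $rd$ |
| $r^{1/(m-1)}\le d\le r^{(m-1)/(m+1)}$ | $\sqrt{r\,d^{m+1}}$ |
| $d\ge r^{(m-1)/(m+1)}$ | $r^{m/2}$ |

The bootstrap test needs $n\Delta$ of order $r^{m/2}$ in all three ranges. It is asymptotically minimax if and only if $d/r^{(m-1)/(m+1)}\to\infty$.

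For $m=3$, the threshold is $\sqrt r$. Just above it, the Tucker tensors have about $r^{3/2}$ free parameters out of $r^3$, yet the structure gives no gain in limiting worst-case power. For $m=4$ and $d=\sqrt r$, the rate is $r^{7/4}$, although the number of parameters and $\sqrt R$ are both of order $r^2$.

### 4.3. Unequal dimensions and bounded ranks

If the ranks are bounded, $R\wedge\Lambda$ is of the order of the product of the two largest dimensions. The bootstrap test then loses a factor of the order of the square root of the product of the remaining dimensions.

## 5. Conclusion

Under the stated conditions, the ratio $\Lambda/R$ decides whether the tensor MDD test can be improved, and by how much in rate.

The results have three limitations. First, $\psi_n$ takes exponential time and needs the bound $b$. For rank one and $m\ge3$, there is evidence that polynomial-time tests cannot improve much on $r^{m/2}$ (Kunisky, Wein and Bandeira, 2019). Second, Theorems 2 and 3 assume identity error covariance. Third, we measure separation by $\Delta$, the quantity that the original test estimates. Separation in $L^2$ over a smoothness class is a different problem.

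## Supplementary Material

Constants $C$ may change from line to line. They never depend on $n$, the dimensions or the ranks.

### A.1. Preliminaries

By (2.3), $K$ is positive semidefinite, with $K(x,x)=2a(x)-\omega$ and $\mathbb EK(x,X)=0$. Hence
$$
a(x)\ge\omega/2,\qquad K(x,x')^2\le4a(x)a(x'),\qquad \Delta=\mathbb E\{K(X,X')\langle g(X),g(X')\rangle\}. \tag{A.1}
$$
In particular, $\mathbb EK(X,X')^4<\infty$.

Let $\kappa_1\ge\kappa_2\ge\cdots$ be the positive eigenvalues of $K$ under the law of $X$, with orthonormal eigenfunctions $\phi_l$. Then $\sum_l\kappa_l=\omega>0$ and $\sum_l\kappa_l^2=\kappa^2$. The eigenvalue equation gives $\mathbb E\phi_l(X)=0$ and $\phi_l(x)^2\le4\omega a(x)/\kappa_l^2$. Thus $\mathbb E\{a(X)\phi_l(X)^2\}<\infty$.

We use two standard facts (Vershynin, 2018). A standard normal $u\times v$ matrix has expected operator norm at most $\sqrt u+\sqrt v$. A 1-Lipschitz function of a standard normal vector is within $C\sqrt\ell$ of its median in $L^\ell$.

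The next two lemmas are also known, and we include their short proofs. For the comparison in Lemma 2, see Tropp (2012).

**Lemma 1.** *Let $\xi,\xi'$ be independent random vectors, each satisfying $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\|u\|^2/2}$ for all $u$. For any matrix $B$ and $\ell\ge2$,*
$$
\|\langle\xi,B\xi'\rangle\|_\ell\le2\big(\sqrt\ell\,\|B\|_F+\ell\|B\|_{\rm op}\big).
$$

*Proof.* Replacing $\xi$, and then $\xi'$, by a standard normal vector can only increase the moment generating function. So, for $t^2\|B\|_{\rm op}^2\le1/2$,
$$
\mathbb Ee^{t\langle\xi,B\xi'\rangle}\le\det(I-t^2BB^{\mathrm T})^{-1/2}\le e^{t^2\|B\|_F^2}.
$$
Now use $|w|^\ell\le\{\ell/(et)\}^\ell(e^{tw}+e^{-tw})$ with $t=\min\{\sqrt\ell/\|B\|_F,\ 1/(\sqrt2\|B\|_{\rm op})\}$. ∎

**Lemma 2.** *Let $U,U'$ be independent uniform $r\times d$ matrices with orthonormal columns, and let $\Gamma$ be a standard normal $d\times d$ matrix. If $f\ge0$ is convex and $f(0)=0$, then $\mathbb Ef(U^{\mathrm T}U')\le\mathbb Ef(2\Gamma/\sqrt r)$.*

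*Proof.* Write a standard normal $r\times r$ matrix in polar form $OS$. The factor $O$ is uniform orthogonal and independent of $S$, and its leading $d\times d$ block has the law of $U^{\mathrm T}U'$. By invariance, $\mathbb ES=\gamma I$. Since $\mathbb E\operatorname{tr}S^2=r^2$ and $\mathbb E\operatorname{tr}S^4\le3r^3$, Hölder's inequality gives $\gamma\ge\sqrt{r/3}$.

Now apply Jensen's inequality to the leading block of $O=\mathbb E(OS\mid O)/\gamma$. Finally, note that $f(t\Gamma)$ is nondecreasing in $t\ge0$. ∎

### A.2. Proof of Proposition 1

For unconditioned $G$, (2.2) gives $\mathbb E\|G_{(k)}\|_{\rm op}\le2\sqrt{D/d_k}$. Also, $\mathbb P(\|G\|_F^2\le D/C_0^2)\le(e/C_0^2)^{D/2}$. Each of the $m+1$ constraints in $\mathcal G$ therefore fails with probability at most $2/C_0$, and $\mathbb P(G\in\mathcal G)\ge1/2$.

In the rest of this proof, $G$ and $G'$ are independent and unconditioned. Let $A_k=U_k^{\mathrm T}U_k'$. These matrices are independent and have operator norm at most one. Define
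$$
Z(B_1,B_2)=\langle G,(B_1\otimes B_2\otimes A_3\otimes\cdots\otimes A_m)G'\rangle\,1\{G,G'\in\mathcal G\}.
$$
Then
$$
\|\langle\Theta,\Theta'\rangle\|_\ell\le CD^{-1}\|Z(A_1,A_2)\|_\ell. \tag{A.2}
$$

*Step 1: three bounds for fixed matrices.* Taking moments over $G,G'$ only, we have
$$
\|Z(B_1,B_2)\|_\ell\le C\sqrt\ell\,\|B_1\|_F\|B_2\|_F\prod_{k\ge3}\|A_k\|_F+C\ell\|B_1\|_{\rm op}\|B_2\|_{\rm op}, \tag{A.3}
$$
$$
\|Z(B_1,B_2)\|_\ell\le C\sqrt{\ell D/d_1}\,\|B_1\|_F\|B_2\|_{\rm op}, \tag{A.4}
$$
$$
|Z(B_1,B_2)|\le CD(d_1d_2)^{-1/2}\|B_1\|_F\|B_2\|_F. \tag{A.5}
$$
For (A.3), drop the indicator and use Lemma 1.

For (A.4), condition on $G'\in\mathcal G$ and drop the restriction on $G$. The inner product is then centered normal, with standard deviation at most $\|B_2\|_{\rm op}\|B_1\|_F\|G'_{(1)}\|_{\rm op}$. The same bound holds with modes 1 and 2 exchanged.

For (A.5), move $B_1$ to the other side of the inner product. The Cauchy–Schwarz inequality then gives the bound $\|B_1^{\mathrm T}G_{(1)}\|_F\|B_2G'_{(2)}\|_F$, and we use the definition of $\mathcal G$.

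*Step 2: moments of order $\ell\ge D$.* Put
$$
\bar e_k=e_k\vee D,\qquad w_k=\min\{1,(d_k^2\vee\ell)/e_k\}.
$$
Lemma 2 and the bound $\|A_k\|_F^2\le d_k$ give, for every $\ell\ge2$,
$$
\big\|\,\|A_k\|_F\big\|_\ell\le C\min\big\{\sqrt{d_k},\ (d_k+\sqrt\ell)/\sqrt{r_k}\big\}\le C\sqrt{d_kw_k}. \tag{A.6}
$$
If $\ell\ge D$, then $w_k\le\ell/\bar e_k$. By (A.2), (A.5) and (A.6), the left side of (2.5) is at most $C\ell/\sqrt{\Lambda_0}$, as required.

*Step 3: moments of order $\ell<D$.* For $k=1,2$, write $A_k=A_k^\flat+A_k^\sharp$, where $A_k^\flat$ is $A_k$ with its singular values truncated at $\tau_k=8\sqrt{D/\bar e_k}$. Then $\|A_k^\flat\|_F\le\|A_k\|_F$ and $\|A_k^\flat\|_{\rm op}\le\tau_k$. We claim that
$$
\big\|\,\|A_k^\sharp\|_F\big\|_\ell\le C\sqrt{\ell d_k/\bar e_k}. \tag{A.7}
$$
If $e_k\le D$, then $A_k^\sharp=0$. Suppose $e_k>D$, so that $\tau_k\ge8\sqrt{d_k/r_k}$ by (2.2). The norm $\|A_k^\sharp\|_F$ is the Frobenius distance from $A_k$ to the operator norm ball of radius $\tau_k$. Its $\ell$th power is convex, so Lemma 2 lets us replace $A_k$ by $2\Gamma/\sqrt{r_k}$. By Markov's inequality, that matrix lies in the ball with probability at least $1/2$. Its distance to the ball thus has median zero, and has $L^\ell$ norm at most $C\sqrt{\ell/r_k}$. This proves (A.7).

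Expand $Z(A_1,A_2)$ into four terms. Apply (A.3) to $Z(A_1^\flat,A_2^\flat)$, (A.4) to the two mixed terms, and (A.5) to $Z(A_1^\sharp,A_2^\sharp)$. By independence of the $A_k$, the first term of (A.3) contributes at most $C(\ell D\prod_kw_k)^{1/2}$. Every other contribution is at most $C\ell D/\sqrt{\bar e_1\bar e_2}$. Hence
$$
\|\langle\Theta,\Theta'\rangle\|_\ell\le C\Big(\frac\ell D\prod_kw_k\Big)^{1/2}+\frac{C\ell}{\sqrt{\Lambda_0}}.
$$

*Step 4: the product of the $w_k$.* If $d_k^2\ge\ell$, then $w_k=d_k/r_k$. When this holds for all $k$, we get $(\ell/D)\prod_kw_k=\ell/R$. Otherwise, let $j$ be the first index with $d_j^2<\ell$, so that $w_j\le\ell/e_j$.

If $e_j\le D$, then
$$
\frac\ell D\prod_kw_k\le\frac{\ell^2}{De_j}\prod_{k<j}\frac{d_k}{r_k}=\frac{\ell^2}{\Lambda_j}.
$$
If $e_j>D$, use $w_j\le\ell/\bar e_j$ and $w_k\le D/\bar e_k\le1$ for $k\ne j$. This gives
$$
\frac\ell D\prod_kw_k\le\frac{\ell^2}{D^2}\prod_k\frac D{\bar e_k}\le\frac{\ell^2}{\Lambda_0}.
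$$
In both cases the bound is at most $\ell^2/\Lambda$, and (2.5) follows.

Finally, (2.5) and $(2j)!\ge(2j/e)^{2j}$ give
$$
\frac{t^{2j}\,\mathbb E\langle\Theta,\Theta'\rangle^{2j}}{(2j)!}\le\frac{(Ct^2/R)^j}{j!}+(Ct^2/\Lambda)^j.
$$
Summing over $j\ge1$ proves (2.6). ∎

### A.3. Proofs of Theorem 1(ii) and Theorem 3(ii)

*Level.* Under the null, condition on the predictors. The tensors $\widehat\theta_H$ and $\widehat\theta_H'$ are then independent and sub-Gaussian. The variance proxy of the first is $v_H=b^2\sum_{i\le N}s_i(H)^2/(2N^2)$, and that of the second, $v_H'$, is analogous. They satisfy
$$
\int\sqrt{v_Hv_H'}\,d\nu\le\frac12\int(v_H+v_H')\,d\nu=b^2\widehat\omega/N.
$$
A search has at most $(6m)^{mh}\le e^\ell$ members. Lemma 1 and Minkowski's inequality therefore give, conditionally,
$$
\|T_{\mathcal P}\|_\ell\le2e(\sqrt{q\ell}+\ell)\,b^2\widehat\omega/N.
$$
Since $2e^2<15$, Markov's inequality shows that (2.4) has probability at most $e^{-\ell}=\alpha(6m)^{-mh}$.

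The ranks that specify a search are at most $h$. So at most $(2^m+m)h^m$ searches share a given $h$, and the level is at most
$$
\alpha\sum_{h\ge1}(2^m+m)h^m(6m)^{-mh}\le\frac{2^{m+1}\alpha}{(3m)^m-1}\le\alpha.
$$

*Choice of search.* Consider any search built with the true ranks. Without discretization, one of its subspaces contains $\theta_H$. For a core search, this is because the row space of $(\theta_H)_{(j)}$ has dimension at most $d_j$ and lies in the product of the other mode subspaces.

That subspace is the range of an isometry with at most $m$ variable factors. Rounding these factors to the nets changes the isometry by at most $1/2$ in operator norm. Hence some $\Pi_H\in\mathcal P$ satisfies $\|\Pi_H\theta_H\|_F^2\ge\frac34\|\theta_H\|_F^2$. As $\mathcal P$ is finite, we can choose $\Pi_H$ measurably.

We use the following searches.

- The empty mode search has $h(h+q)\le2R$.
- If $e_j\le D$, the mode search over $\{j,\ldots,m\}$ has $h\le q$ and $h(h+q)\le2\Lambda_j$.
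- The core search at mode 1 has $h(h+q)\le2\Lambda_0$.

In particular, some search has $h(h+q)\le2\Lambda$ and $h\ge\min_kr_k$. For every search, $\sqrt{q\ell}+\ell\le C\sqrt{h(h+q)}$.

*Power.* Let $S=\int\langle\Pi_H\widehat\theta_H,\widehat\theta_H'\rangle\,d\nu$. Then $S\le T_{\mathcal P}$ and $\mathbb ES\ge3\Delta/4$. Write $s_H=1_H(X)-1_H(X')$. By (C2), the covariance matrix $\Sigma_H$ of $\widehat\theta_H$ satisfies
$$
\Sigma_H\preceq\frac{2b^2(\mathbb Es_H^2)I+\Psi_H}{4N},\qquad \Psi_H=\mathbb E\big[s_H^2\{g(X)-g(X')\}\{g(X)-g(X')\}^{\mathrm T}\big].
$$
We have $\int\mathbb Es_H^2\,d\nu=2\omega$ and $\int\operatorname{tr}\Psi_H\,d\nu\le8V$. With $u_H=\|\Pi_H\Sigma_H\Pi_H\|_F$, it follows that
$$
u:=\int u_H\,d\nu\le(b^2\omega\sqrt q+2V)/N.
$$
The integrand of $S$ has variance at most $2u_H\|\theta_H\|_F^2+u_H^2$. By the Minkowski and Cauchy–Schwarz inequalities, $S$ has standard deviation at most $\sqrt{2u\Delta}+u$.

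Suppose that $N\Delta\ge tb^2\omega(\sqrt{q\ell}+\ell)$ with $t\ge60$. When $\widehat\omega\le2\omega$, the threshold in (2.4) is at most $\Delta/2$. Chebyshev's inequality and (C3) give
$$
\mathbb P(\psi_n=0)\le Cu/\Delta+\mathbb P(\widehat\omega>2\omega)\le C\Big(\frac1{t\sqrt h}+\frac{L_n+1}n\Big). \tag{A.8}
$$
Theorem 1(ii) follows by using the best search in the list and taking $t$ and $n_0$ large.

For Theorem 3(ii), use a search with $h(h+q)\le2\Lambda$ and $h\ge\min_kr_k\to\infty$. By (A.8) with $t=60$, the power tends to one uniformly over $n\Delta\ge C\sqrt\Lambda$. Both assertions follow. ∎

### A.4. Proofs of Theorem 1(i) and Corollary 1

Fix $J$ with $\kappa_J>0$. Let $\Theta_1,\ldots,\Theta_J$ be built as in Section 2.4, with common factors $U_k$ and independent cores. Take $\mu=0$, standard normal errors independent of $X$, and
$$
g(x)=n^{-1/2}\sum_{l\le J}\rho_l\Theta_l\phi_l(x),\qquad \rho_l^2=\frac{n\delta\kappa_l}{\sum_{j\le J}\kappa_j^2}. \tag{A.9}
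$$
By Section A.1, $\Delta=\delta$ and $V\le C_J\delta$. So these laws lie in $\mathcal F_1^\circ(\delta)$ once $L_n\ge C_J$.

Let $\mathbb P_\pi$ be the resulting mixture law of the sample, $\mathbb P_0$ the law with $g=0$, and $\mathcal L=d\mathbb P_\pi/d\mathbb P_0$. Put $\widehat\Sigma_{ll'}=n^{-1}\sum_i\phi_l(X_i)\phi_{l'}(X_i)$, so that $\widehat\Sigma\to I_J$ in probability. The usual identity for normal mixtures (Ingster and Suslina, 2003) gives
$$
\mathbb E_0(\mathcal L^2\mid X_1,\ldots,X_n)=\mathbb E_{\Theta,\Theta'}\exp\Big(\sum_{l,l'}\rho_l\rho_{l'}\widehat\Sigma_{ll'}\langle\Theta_l,\Theta_{l'}'\rangle\Big). \tag{A.10}
$$

Take $J=1$ and $n\delta=c_*\sqrt{R\wedge\Lambda}$, with $c_*$ small. The law of $\langle\Theta,\Theta'\rangle$ is symmetric. So (2.6) bounds (A.10) by $1+Cc_*^2$ when $\widehat\Sigma_{11}\le2$. The total variation distance between $\mathbb P_\pi$ and $\mathbb P_0$ is therefore at most $Cc_*+\mathbb P(\widehat\Sigma_{11}>2)$. This is below $1-\alpha-\beta$ for suitable $c_*$ and $n_0$, which proves Theorem 1(i).

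For the lower bound in Corollary 1, take $\theta=\sqrt t\,\Theta$. The second moment of the likelihood ratio is then the left side of (2.6).

For the upper bound, add and subtract an independent standard normal tensor from the observation. This produces independent $Z^+,Z^-\sim N(\theta,2I)$. Use the statistic $\max_{\Pi\in\mathcal P}|\langle\Pi Z^+,Z^-\rangle|$, for the best search listed in Section A.3. By Lemma 1, its null $(1-\alpha)$ quantile is at most $C\sqrt{h(h+q)}$. Under the alternative, one of the inner products has mean at least $\frac34\|\theta\|_F^2$ and variance at most $4\|\theta\|_F^2+4q$. Chebyshev's inequality completes the proof. ∎

### A.5. Proof of Theorem 3(i)

*Step 1: all ranks diverge.* We show that $\Lambda\le d_k^2R$ for each $k$. If $e_k\le D$, then $\Lambda\le\Lambda_k\le d_k^2R$.

Suppose $e_k>D$. For $j\ne k$, (2.2) gives $e_j\vee D\le d_kR/r_k$. So $\Lambda_0\le d_k^2R$ when $k\le2$. When $k\ge3$, we have $\Lambda_0=e_1e_2\le r_1r_2D<r_1r_2e_k\le d_kR$.

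Thus $\Lambda/R\to\infty$ forces $\min_kd_k\to\infty$.

*Step 2: the inner products are asymptotically normal.* By Gaussian concentration, we now have $\mathbb P(G\in\mathcal G)\to1$ and $\|G\|_F^2/D\to1$ in probability. The conditioning can therefore be ignored for limits in distribution.

The variable $\|A_k\|_F^2$ is the trace of a product of two independent uniform projections, and has mean $d_k^2/r_k$. The traceless part of each projection has squared norm $d_k(r_k-d_k)/r_k$. It is isotropic in the space of traceless symmetric matrices, whose dimension is $(r_k-1)(r_k+2)/2$. Hence $\operatorname{var}\|A_k\|_F^2\le2d_k^2/r_k^2$. Lemma 2 also gives $\mathbb E\|A_k\|_{\rm op}\le4\sqrt{d_k/r_k}$.

For $A=\bigotimes_kA_k$, it follows that $\sqrt R\,\|A\|_F/D\to1$ and $\|A\|_{\rm op}/\|A\|_F\to0$ in probability. Given $A$, the variable $\langle G,AG'\rangle$ is a sum of independent products of two standard normals, weighted by the singular values of $A$. The $J$ pairs of cores are independent. Lyapunov's theorem therefore gives
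$$
\sqrt R\,\big(\langle\Theta_l,\Theta_l'\rangle\big)_{l\le J}\xrightarrow{d}N(0,I_J).
$$

*Step 3: the second moment.* In (A.9), take $\delta=c\sigma_n/n$. Then $\rho_l^2=t_l\sqrt R$ for constants $t_l$, and
$$
s^2:=\frac12\sum_{l\le J}t_l^2=\frac{c^2\kappa^2}{\sum_{l\le J}\kappa_l^2}.
$$
Every $\langle\Theta_l,\Theta_{l'}'\rangle$ has the law in Proposition 1. The terms with $l\ne l'$ in (A.10) thus vanish in probability, and the exponent converges in distribution to $N(0,2s^2)$.

Let $\Omega=\{\max_{l,l'}|\widehat\Sigma_{ll'}|\le2\}$, whose probability tends to one. Since $R/\Lambda\to0$, (2.6) applies eventually to $t=M\sqrt R$ for any fixed $M$. By Hölder's inequality, the exponential in (A.10), restricted to $\Omega$, is bounded in $L^2$. Hence $\mathcal L_n=\mathcal L1_\Omega$ satisfies
$$
\mathbb E_0\mathcal L_n^2\to e^{s^2}. \tag{A.11}
$$

*Step 4: one statistic accounts for the second moment.* This step borrows the idea behind small subgraph conditioning (Janson, 1995). Let
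$$
Z_l=n^{-1/2}\sum_i\phi_l(X_i)\mathcal Y_i,\qquad Q_n=\frac1{2s\sqrt R}\sum_{l\le J}t_l\big(\|Z_l\|_F^2-R\widehat\Sigma_{ll}\big).
$$
Under $\mathbb P_0$ and given the predictors, the entries of $(Z_1,\ldots,Z_J)$ form $R$ independent $N(0,\widehat\Sigma)$ vectors. So $Q_n\xrightarrow{d}N(0,1)$.

Under $\mathbb P_\pi$, each $Z_l$ is shifted by a tensor of squared norm $\{t_l+o_p(1)\}\sqrt R$. The inner product of this shift with the noise is $O_p(R^{1/4})$. So $Q_n\xrightarrow{d}N(s,1)$.

From any subsequence, extract a further one along which $(\mathcal L_n,Q_n,\varphi_n)$ converges in distribution under $\mathbb P_0$, say to $(\mathcal L_\infty,Q,\varphi)$. By (A.11), $\mathcal L_n$ is uniformly integrable. The two limits of $Q_n$ then imply
$$
\mathbb E(\mathcal L_\infty\mid Q)=e^{sQ-s^2/2}.
$$
The right side has second moment $e^{s^2}$, while $\mathbb E\mathcal L_\infty^2\le e^{s^2}$ by Fatou's lemma. Therefore $\mathcal L_\infty=e^{sQ-s^2/2}$. Since $\mathbb E\varphi\le\alpha$, the Neyman–Pearson lemma gives
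$$
\lim\mathbb E_\pi\varphi_n=\mathbb E(\mathcal L_\infty\varphi)\le\Phi(s-z_\alpha).
$$
The worst-case power is at most $\mathbb E_\pi\varphi_n$. Letting $J$ exhaust the positive eigenvalues gives $s\to c$. ∎

### A.6. Proof of Theorem 2

Write $K_{ij}=K(X_i,X_j)$ and $B_{ij}=\langle\mathcal Y_i-\mu,\mathcal Y_j-\mu\rangle$. Split $B=B^0+B^1$, where $B^0_{ij}=\langle\varepsilon_i,\varepsilon_j\rangle$. Each of these kernels is degenerate, that is, it has mean zero given either observation. Put $\tau_n=\sqrt R+n\Delta$. By (C3), $1+V=o(\tau_n)$.

The covariance assumption gives
$$
\mathbb E\{a(X_1)a(X_2)(B^0_{12})^2\}=\omega^2R,\qquad \mathbb E\{a(X_1)a(X_2)(B^1_{12})^2\}\le V^2+2\omega V.
$$
By (A.1), for any two pairs of indices $e$ and $f$,
$$
\|B_f^1\|_2+\|K_eB_f^1\|_2\le C(1+V),\qquad \|K_eB_f\|_2\le C\tau_n. \tag{A.12}
$$

*Step 1: the statistic.* $\mathcal U$-centering subtracts an array of the form $u_i+u_j$ and leaves zero row sums. It is thus the orthogonal projection that removes this $n$-dimensional space of arrays. In particular, $\widetilde A^X=-\widetilde K$ and $\widetilde A^Y=-\widetilde B$. Writing $\langle\cdot,\cdot\rangle$ for the sum of products over $i\ne j$, we get
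$$
(n-3)T_n=\langle K,B^0\rangle+\langle K,B^1\rangle-\langle K-\widetilde K,B^0\rangle-\langle K-\widetilde K,B^1-\widetilde B^1\rangle. \tag{A.13}
$$
The values of a degenerate kernel at distinct pairs are uncorrelated. Hence $\mathbb E\|K-\widetilde K\|_F^2=2n\kappa^2$ and $\mathbb E\|B^1-\widetilde B^1\|_F^2\le Cn(1+V)^2$. The last term of (A.13) is therefore $O_p\{n(1+V)\}$. Given the predictors, the third term has second moment $2R\|K-\widetilde K\|_F^2$, so it is $O_p(\sqrt{nR})$.

The second term is $n(n-1)$ times a U-statistic with mean $\Delta$. Given the first observation, its kernel has mean $\langle\mathcal Y_1-\mu,\bar g(X_1)\rangle$, where $\bar g(x)=\mathbb E\{K(x,X)g(X)\}$. By (2.3) and the Cauchy–Schwarz inequality, $\|\bar g(x)\|_F^2\le2a(x)\Delta$. This conditional mean thus has second moment at most $2\Delta(\omega+V)$. The variance formula for U-statistics gives
$$
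\operatorname{var}(n^{-1}\langle K,B^1\rangle)\le C\{n\Delta(1+V)+(1+V)^2\}=o(\tau_n^2).
$$
Since $n^{-1}\langle K,B^0\rangle=O_p(\sqrt R)$, we conclude that
$$
T_n=n\Delta+n^{-1}\sum_{i\ne j}K_{ij}B_{ij}^0+o_p(\tau_n). \tag{A.14}
$$

*Step 2: the bootstrap statistic.* We can write $\widetilde K_{12}=K_{12}+\sum_ec_eK_e$, where the sum is over pairs, $\sum_e|c_e|\le C$ and $\max_e|c_e|\le C/n$. The same formula holds for $B$. Then
$$
\widetilde K_{12}\widetilde B_{12}-K_{12}B_{12}=\sum_ec_eK_eB_{12}+\sum_fc_fK_{12}B_f+\sum_{e,f}c_ec_fK_eB_f.
$$
Expand the square of each of the three sums. By degeneracy, a term $K_eB_fK_{e'}B_{f'}$ has mean zero if some index belongs to only one of the four pairs. Once the other three pairs are fixed, a pair being summed over thus has at most 15 contributing values, each with coefficient $O(1/n)$. By (A.12), each sum has second moment $O(\tau_n^2/n)$.

Using (A.12) again, $\|\widetilde K_{12}\widetilde B_{12}-K_{12}B^0_{12}\|_2=o(\tau_n)$. The products $\eta_i\eta_j$, $i<j$, are orthonormal and independent of the data. Therefore
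$$
T_n^*=n^{-1}\sum_{i\ne j}\eta_i\eta_jK_{ij}B^0_{ij}+o_p(\tau_n). \tag{A.15}
$$

*Step 3: the limit.* Theorem 1 of Hall (1984) concerns a symmetric degenerate kernel $H_n$ of i.i.d. variables $W_i$. Let $G_n(w,w')=\mathbb E\{H_n(w,W_1)H_n(w',W_1)\}$. The theorem states that $n^{-1}\sum_{i\ne j}H_n(W_i,W_j)/(2\mathbb EH_n^2)^{1/2}$ is asymptotically standard normal if
$$
\frac{\mathbb EG_n^2+n^{-1}\mathbb EH_n^4}{(\mathbb EH_n^2)^2}\to0.
$$
Take two independent sets of multipliers $\eta_i,\eta_i'$ and fixed $(t_0,t_1,t_2)\ne0$. Apply the theorem to the kernel $k_{ij}B^0_{ij}$, where
$$
k_{ij}=K_{ij}(t_0+t_1\eta_i\eta_j+t_2\eta_i'\eta_j').
$$
Here $\mathbb EH_n^2=R\kappa^2(t_0^2+t_1^2+t_2^2)$. Lemma 1 gives $\mathbb EH_n^4=O(R^2)$. By the covariance assumption, $G_n$ is $B^0$ times a fixed square-integrable function of the predictors and multipliers, so $\mathbb EG_n^2=O(R)$. The ratio is $O(1/R+1/n)$, and the theorem applies.

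Suppose $c<\infty$. By (A.14), (A.15) and the Cramér–Wold device, $T_n/\sigma_n\xrightarrow{d}N(c,1)$, and two bootstrap draws divided by $\sigma_n$ converge to independent standard normals. As in Hoeffding (1952), the first two moments of the bootstrap distribution function at $x\sigma_n$ then tend to $\Phi(x)$ and $\Phi(x)^2$. So the critical value is $\sigma_n\{z_\alpha+o_p(1)\}$, and the rejection probability tends to $\Phi(c-z_\alpha)$.

If $c=\infty$, then $T_n/(n\Delta)\to1$ in probability and $T_n^*=o_p(n\Delta)$. The rejection probability tends to one. ∎
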